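# A SHORT PROOF OF THE PROLONGATION BOUNDS FOR MULTIGRID SDP RELAXATIONS OF SPARSE POLYNOMIAL OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Campos and Parpas showed how a feasible point of the sparse semidefinite programming (SDP) relaxation of a chain-structured polynomial problem can be prolongated to the problem with one more variable. Their main result bounds the primal residual, the dual residual, the duality gap, and, for positive definite points, the distance to the central path. We give a short, self-contained proof of these bounds, with the same or smaller constants. Each bound is read off from an exact identity, obtained by writing the prolongation as a weighted average of a sequence and its shift. The primal, gap, and centrality bounds are proved under the original hypotheses. So is the dual bound when each term of the objective involves at most three consecutive variables. For $p\ge4$ variables per term, the published dual bound fails at the last $p-3$ insertion positions. We prove it at all other admissible positions, give counterexamples at the exceptional ones, and prove a corrected bound valid at every admissible position.

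**Key words.** multigrid, prolongation operators, semidefinite programming, sparse polynomial optimization, central path

**AMS subject classifications.** 65N55, 90C22, 90C26, 90C51

## 1. Introduction

The sparse relaxations of Waki et al. [9] replace the large moment matrix of the Lasserre hierarchy [5] by many small ones. When a polynomial optimization problem (POP) comes from a one-dimensional grid, these matrices form a chain, and refining the grid lengthens the chain. A solution for a short chain is then a natural starting point for a longer one. Campos and Parpas [3] made this idea precise for

$$\min_{x\in\mathbb R^n}F_n(x)\triangleq\sum_{k=1}^{n_1-1}f_k(\mathbf x_k)+\sum_{k=n_1}^{n_2}f_0(\mathbf x_k)+\sum_{k=n_2+1}^{n-p+1}f_k(\mathbf x_k).\tag{1}$$

Here $\mathbf x_k=(x_k,\dots,x_{k+p-1})$, each $f_k$ is a polynomial in $p$ variables, $n_1\ge1$, and $n_1+p+1\le n_2\le n-p+1$. The coarse problem has one copy of $f_0$ fewer. The main result of [3] says that a feasible coarse point which varies slowly near the place of insertion prolongates to a good starting point for the fine relaxation. It consists of Theorems 10, 11, 12, and 15 of that paper.

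The proof in [3] first establishes eight properties of the constraint matrices and objective coefficients. It then treats five cases for the primal residual and five for the dual residual, and estimates eigenvalues one at a time with the Bauer–Fike theorem. We need none of these steps, and we use no result of [3]. Our contributions are the following.

1. We obtain the primal bound [3, Theorem 10] from one formula for the entries of the residual (Theorem 2).

2. We collect the dual residuals into one polynomial and write it in two ways, which locates and bounds them all at once (Theorem 3). This proves [3, Theorem 11] for insertion positions $j\le n_2-p+1$, a condition that is automatic for $p\le3$. At the remaining positions the published bound is false (Example 4). A corrected bound holds at all admissible positions.

3. We derive the gap bound [3, Theorem 12] and the centrality bound [3, Theorem 15] from a single product rule, under their original hypotheses (Theorems 5 and 7). In the centrality bound, the error caused by the insertion no longer carries a factor that grows with $n$.

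The operators and the form of the estimates are due to Campos and Parpas. Their approach is also the subject of the thesis [1]. Our comparisons are with the journal article, and we know of no simpler proof in the literature. Earlier, Mevissen et al. [6] refined grids by interpolating the original variables. Later, Campos, Misener, and Parpas [2] studied prolongation between relaxation orders, which is a different problem.

Our tools are standard. Commuting a cutoff with a local operator is a familiar localization device. Cancellation between shifted sums of local terms is used for SDP certificates on spin chains in [8, Appendix A]. The eigenvalue estimate in Theorem 7 is a case of Schur's inequality [4] that is common in the analysis of interior point methods, and we include its one-line proof.

Section 2 fixes notation and section 3 describes the relaxations. Section 4 defines the prolongation and contains the proofs. Section 5 concludes.

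## 2. Notation and preliminaries

We use $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$ and the Frobenius norm $\|\cdot\|$, which satisfies $\|AB\|\le\|A\|\|B\|$. Put $m=n-p$ and fix a relaxation order $w\ge1$. Let $u(z)$ be the vector of the $g=\binom{p+w}{w}$ monomials of degree at most $w$ in $z=(z_1,\dots,z_p)$, beginning with $1$.

Let $\mathbb A_k$ be the set of nonzero exponents $\alpha$ of degree at most $2w$ for which $x^\alpha$ involves only the variables in $\mathbf x_k$. Let $\nu(\alpha)$ be the smallest index of a variable in $x^\alpha$. In [3], the condition $\nu(\alpha)=l$ is written $\alpha\in B_l$. If $\nu(\alpha)\ge2$, lowering the index of every variable in $x^\alpha$ by one gives a monomial whose exponent we denote by $\alpha^-$.

For a $g\times g$ matrix $Z$, a coefficient of the polynomial $u^\top Zu$ is a sum of entries of $Z$, at most one from each row. By the Cauchy–Schwarz inequality,

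$$\text{every coefficient of }u^\top Zu\text{ has absolute value at most }\sqrt g\,\|Z\|.\tag{2}$$

## 3. Sparse POP relaxations for problem (1)

Write (1) as $F_n=\sum_{k=1}^{m+1}h_k(\mathbf x_k)$. Deleting $h_{n_2}=f_0$ from the list $h$ leaves a list $c=(c_1,\dots,c_m)$ with

$$c_k=f_0\qquad(n_1\le k<n_2).\tag{3}$$

The coarse objective is $F_{n-1}=\sum_{k=1}^m c_k(\mathbf x_k)$. As usual, $2w$ is at least the degree of each objective.

The moment matrix $M_k(y)$ is obtained from $u(\mathbf x_k)u(\mathbf x_k)^\top$ by replacing each nonconstant monomial $x^\alpha$ by a real number $y_\alpha$. Its corner entry is $1$. Since every block uses the same vector $u$, a position that holds $y_\alpha$ in $M_k(y)$ holds $y_{\alpha^-}$ in $M_{k-1}(y)$.

A coarse pair $(y,S)$ is *primal feasible* if $S_k=M_k(y)\succeq0$ for $1\le k\le m$. A coarse list $X=(X_1,\dots,X_m)$ is *dual feasible* if every $X_k\succeq0$ and

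$$\sum_{k=1}^m u(\mathbf x_k)^\top X_ku(\mathbf x_k)-F_{n-1}\quad\text{is constant}.\tag{4}$$

Setting each nonconstant coefficient in (4) to zero gives exactly the equality constraints of [3, (12)].

For a fine point $(\hat y,\hat S,\hat X)$, the primal residuals are $R_l=M_l(\hat y)-\hat S_l$ for $1\le l\le m+1$. The dual residual $r_\alpha$, for $\alpha\ne0$, is the coefficient of $x^\alpha$ in

$$E=\sum_{k=1}^{m+1}u(\mathbf x_k)^\top\hat X_ku(\mathbf x_k)-F_n.$$

These are the residuals of [3, (15)].

## 4. Prolongation from the lower dimensional relaxation

For a list $v=(v_1,\dots,v_m)$ of matrices or polynomials, put $v_0=v_{m+1}=0$ and $\Delta v_k=v_k-v_{k-1}$. We also give the value zero to any coarse moment that is not defined. These added terms always have weight zero in the next definition.

**DEFINITION 1.** *Given a position $2\le i\le m$, let $\theta_k$ equal $0$ for $k<i$, $\tfrac12$ for $k=i$, and $1$ for $k>i$. Define*

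$$(P_iv)_k=(1-\theta_k)v_k+\theta_kv_{k-1}\qquad(1\le k\le m+1).\tag{5}$$

*The primal prolongation at position $i$ and the dual prolongation at position $j$ are*

$$\hat y_\alpha=(1-\theta_{\nu(\alpha)})\,y_\alpha+\theta_{\nu(\alpha)}\,y_{\alpha^-},\qquad \hat S=P_iS,\qquad \hat X=P_jX.\tag{6}$$

Thus $P_i$ inserts the midpoint of $v_{i-1}$ and $v_i$ between them and keeps the rest of the list. In particular, it preserves positive semidefiniteness and positive definiteness. The operators (6) are those of [3, (13), (14), (18)], with $i=i_0$ and $j=j_0$.

### 4.1. Feasibility and duality gap for models $F_n$ and $F_{n-1}$

**The prolongated primal variables.** The primal residual arises because a moment is weighted according to its first variable, while a matrix is weighted according to its block. We measure the variation of the moments by

$$\epsilon_1=\max_{\alpha\in\mathbb A_i}|y_\alpha-y_{\alpha^-}|.$$

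In [3] the maximum runs over all moments with $i\le\nu(\alpha)\le i+p-1$. That set contains $\mathbb A_i$, so our bounds also hold with the $\epsilon_1$ used there.

**THEOREM 2.** *Let $(y,S)$ be coarse primal feasible and $2\le i\le m$. Then*

(a) *every $\hat S_l\succeq0$, and $\|\Delta S_i\|\le g\epsilon_1$;*

(b) *$R_l=0$ unless $i-p+1\le l\le i$, and $\|R_l\|\le g\epsilon_1$ for all $l$.*

*Proof.* (a) Positivity is preserved by $P_i$. Each of the $g^2$ entries of $\Delta S_i$ is zero or equals $y_\alpha-y_{\alpha^-}$ for some $\alpha\in\mathbb A_i$.

(b) The corner entry of $R_l$ is zero. By (5) and (6), an entry belonging to $\alpha\in\mathbb A_l$ equals

$$\hat y_\alpha-\big((1-\theta_l)y_\alpha+\theta_ly_{\alpha^-}\big)=(\theta_l-\theta_{\nu(\alpha)})(y_\alpha-y_{\alpha^-}).\tag{7}$$

Since $l\le\nu(\alpha)\le l+p-1$, the two weights can differ only if $l\le i\le\nu(\alpha)$. This forces $i-p+1\le l\le i$ and $\alpha\in\mathbb A_i$. Hence the other blocks vanish, and every entry has absolute value at most $\epsilon_1$. ∎

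**The prolongated dual variables.** Call $j$ *admissible* if $n_1+p+1\le j\le n_2-2$, which is the range allowed in [3]. We measure the variation of $X$ to the right and to the left of $j$ by

$$\epsilon_2=\max_{j\le k\le\min(j+p-1,\,m)}\|\Delta X_k\|,\qquad \epsilon_2'=\max_{j-p+1\le k\le j}\|\Delta X_k\|.$$

The first is the quantity used in [3], with the index restricted to blocks that exist. The bound stated there is $|r_\alpha|\le pg\,\epsilon_2$.

**THEOREM 3.** *Let $X$ be coarse dual feasible and let $j$ be admissible. Then*

(a) *every $\hat X_k\succeq0$, and $r_\alpha=0$ unless $\alpha\in\mathbb A_j$;*

(b) *$|r_\alpha|\le p\sqrt g\,\epsilon_2'$ for all $\alpha$;*

(c) *if $j\le n_2-p+1$, which always holds for $p\le3$, then also $|r_\alpha|\le p\sqrt g\,\epsilon_2$ for all $\alpha$.*

*Proof.* (a) Positivity is preserved by $P_j$. Let $\theta_k$ be the weights of $P_j$, and put $q_k=u^\top X_ku-c_k$ for $1\le k\le m$. By (3), applying $P_j$ to $c$ restores the deleted copy of $f_0$. Thus $P_jc=h$, and by linearity $E=\sum_{k=1}^{m+1}(P_jq)_k(\mathbf x_k)$.

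The sum $\sum_kq_k(\mathbf x_k)$ is constant by (4). Shifting the variables shows that $\sum_kq_{k-1}(\mathbf x_k)$ is constant too. Subtracting either sum from $E$ gives, modulo constants,

$$E\ \equiv\ -\sum_{k=j}^{m+1}\theta_k\,(\Delta q_k)(\mathbf x_k)\ \equiv\ \sum_{k=1}^{j}(1-\theta_k)\,(\Delta q_k)(\mathbf x_k).\tag{8}$$

The first sum contains no variable before $x_j$, and the second contains none after $x_{j+p-1}$. So $E$ depends only on $\mathbf x_j$.

(b) Let $\alpha\in\mathbb A_j$ and $l=\nu(\alpha)$, so that $j\le l\le j+p-1$. The $k$th term of either sum in (8) can contain $x^\alpha$ only if $l-p+1\le k\le l$. For $n_1<k<n_2$, (3) gives $\Delta q_k=u^\top(\Delta X_k)u$. By (2), such a term contributes at most $\sqrt g\,\|\Delta X_k\|$ to $|r_\alpha|$. In the second sum, all contributing indices lie in $[j-p+1,j]\subset(n_1,n_2)$, which proves (b).

(c) If $l\le j+p-2$, then $l<n_2$, and in the first sum all contributing indices lie in $[j,l]\subset(n_1,n_2)$. If $l=j+p-1$, only $k=j$ contributes to the second sum. Either way there are at most $p$ contributions, each at most $\sqrt g\,\epsilon_2$. ∎

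The next example shows that the restriction in (c) cannot be relaxed. No later proof depends on it.

*Example 4.* Let $p\ge4$, $w=1$, and $n\ge n_2+3p$, and take any admissible $j\ge n_2-p+2$. One instance is $(p,n_1,n_2,n,j)=(4,1,8,20,6)$. Let $f_k=z_1^2$ for $k>n_2$, and let all other $f_k$, including $f_0$, be zero. Then

$$F_{n-1}=\sum_{k=n_2}^{m}x_k^2,\qquad F_n=\sum_{k=n_2+1}^{m+1}x_k^2.$$

For $n_2-p+1\le k\le m-p+1$, let $X_k$ be the diagonal matrix with $u^\top X_ku=z_p^2$. Let $X_k=0$ otherwise. This list is dual feasible. Its only nonzero differences occur at $k=n_2-p+1<j$ and at $k=m-p+2>j+p-1$, so $\epsilon_2=0$.

The prolongation leaves block $n_2-p+1$ in place, and that block contributes $x_{n_2}^2$ to $E$. No other block contributes this monomial, and it does not occur in $F_n$. Its residual is therefore $1$, whereas [3, Theorem 11(b)] asserts that it is $0$. Adding $\sum_sz_s^2$ to every $f_k$ and $I$ to every $X_k$ gives a positive definite example with the same residuals.

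The step of [3] that fails here is Case 2 of the proof of Theorem 11. It uses $\hat X_k=X_{k-1}$ for all $k\ge n_2-p+1$, although this is guaranteed only for $k>j$.

**The duality gap.** Now take $i=j$. For square matrices $A,A',B,B'$, expanding both sides shows that

$$\frac{A+A'}2\cdot\frac{B+B'}2=\frac{AB+A'B'}2-\frac{(A-A')(B-B')}4.$$

Write $XS$ for the list of products $X_kS_k$, and $\delta_{kj}$ for the Kronecker symbol. We obtain the product rule

$$\hat X_k\hat S_k=\big(P_j(XS)\big)_k-\tfrac14\,\delta_{kj}\,\Delta X_j\,\Delta S_j.\tag{9}$$

Put

$$G=\sum_{k=1}^m\langle X_k,S_k\rangle,\qquad \hat G=\sum_{k=1}^{m+1}\langle\hat X_k,\hat S_k\rangle,\qquad \eta=\|\Delta X_j\|.$$

Since $\eta\le\min(\epsilon_2,\epsilon_2')$, every bound below remains true with $\eta$ replaced by $\epsilon_2$, which is the form used in [3].

**THEOREM 5.** *Let $(y,S,X)$ be coarse primal and dual feasible, and let $i=j$ be admissible. Then*

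$$\hat G\le G+\tfrac12\big(\langle X_{j-1},S_{j-1}\rangle+\langle X_j,S_j\rangle\big)+\tfrac14g\epsilon_1\eta\le\tfrac32G+\tfrac14g\epsilon_1\eta.$$

*Proof.* Take traces in (9) and sum over $k$. Theorem 2(a) gives $|\langle\Delta X_j,\Delta S_j\rangle|\le g\epsilon_1\eta$, which proves the first inequality. The second holds because every $\langle X_k,S_k\rangle\ge0$. ∎

Together with Theorem 2(a), this contains Theorem 12 and Corollary 13 of [3]. Substituting into Theorems 2, 3, and 5 gives the following tolerance criterion.

**COROLLARY 6.** *Let $(y,S,X)$ be coarse primal and dual feasible, let $2\le i\le m$, and let $j$ be admissible. Suppose that $\epsilon_1\le\epsilon/g$ and $\epsilon_2\le\epsilon/(gp)$.*

(a) *If $j\le n_2-p+1$, then $\|R_l\|\le\epsilon$ and $|r_\alpha|\le\epsilon$ for all $l$ and $\alpha$.*

(b) *If $i=j$ and $G=0$, then $\hat G\le\epsilon^2/(4gp)$.*

*With $\epsilon_2'$ in place of $\epsilon_2$, both parts hold, and (a) needs no further restriction on $j$.*

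This is [3, Corollary 14] with the necessary correction to part (a). Indeed, the unrestricted statement fails in Example 4 with $y=0$ and $\epsilon=0$.

### 4.2. Starting points for infeasible interior point methods

Campos and Parpas analyze the prolongated point as a start for the method of Potra and Sheng [7]. For this purpose the point must also be well centered. Let $N=g(m+1)$, and let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of all the blocks $\hat X_k\hat S_k$, counted with multiplicity. Define

$$\mu=\frac{G}{gm},\qquad \epsilon_\mu=\max_{1\le k\le m}\|X_kS_k-\mu I\|,\qquad \tau=\frac{\hat G}{N},\qquad \rho=\sum_{s=1}^N(\lambda_s-\tau)^2.$$

The neighborhood $\mathcal N(\gamma,\tau)$ of [3, (24)] requires positive definite blocks and $\rho^{1/2}\le\gamma\tau$.

**THEOREM 7.** *In the setting of Theorem 5, suppose that all $X_k$ and $S_k$ are positive definite. Then so are all $\hat X_k$ and $\hat S_k$, and*

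$$\tau\ge\frac{m}{m+1}\,\mu>0,\qquad \rho^{1/2}\le\frac g4\,\epsilon_1\eta+\sqrt{m+1}\;\epsilon_\mu.\tag{10}$$

*Proof.* The fine pairs $(\hat X_k,\hat S_k)$ are the coarse pairs together with one more positive definite pair. Hence $\hat G\ge G>0$, which gives the bound on $\tau$.

Let $Q$ be the block diagonal matrix with blocks $\hat X_k\hat S_k-\mu I$. By (9), each of its $m+1$ blocks is a convex combination of the matrices $X_lS_l-\mu I$, apart from the single term $-\frac14\Delta X_j\Delta S_j$. The triangle inequality and Theorem 2(a) give

$$\|Q\|\le\sqrt{m+1}\;\epsilon_\mu+\tfrac14g\epsilon_1\eta.$$

The $\lambda_s$ are real, because $\hat X_k\hat S_k$ is similar to $\hat X_k^{1/2}\hat S_k\hat X_k^{1/2}$. Their mean is $\tau$, and the mean minimizes the sum of squared deviations. Therefore

$$\rho\le\sum_{s=1}^N(\lambda_s-\mu)^2=\operatorname{Tr}(Q^2)=\langle Q^\top,Q\rangle\le\|Q\|^2.\qquad∎$$

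Theorem 7 does not use Theorem 3, so it proves [3, Theorem 15] at every admissible position. It gives $\rho^{1/2}\le\overline{w_1}\epsilon_1\epsilon_2+\overline{w_2}\epsilon_\mu$ with $\overline{w_1}=g/4$ and $\overline{w_2}=\sqrt{N/g}$. The constants obtained in [3] are $g^2(N+1)/\sqrt N$ and $g(N+1)/\sqrt N$, respectively. In particular, the prolongated point lies in $\mathcal N(\gamma,\tau)$ whenever the upper bound for $\rho^{1/2}$ in (10) is at most $\gamma\mu m/(m+1)$.

## 5. Conclusion

The analysis of the Campos–Parpas operators reduces to three identities: (7) for the primal residual, (8) for the dual residual, and (9) for the gap and centrality. They recover the published bounds, except for the dual bound at positions $j\ge n_2-p+2$, where it is false. At those positions it suffices to measure the variation of the dual blocks to the left of the insertion. The correction does not affect the test problems of [3], all of which have $p\le3$.
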